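# Convergence Rate of Least-Squares Learning with Growing Lag Length in the Hyperinflation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents in Cagan's hyperinflation model who lengthen their regression as data accumulate. The money supply is stationary and Gaussian, and its partial autocorrelations decay at a geometric rate $r<1$. The lag length is nonrandom, nondecreasing, and grows more slowly than every power of time. If the coupling $\lambda$ between expectations and price is at most $1/2$, a suitable lag length gives the learning error $t^{-1/2+o(1)}$. If $\lambda>1/2$ and $r>0$, no such lag length does. When the partial autocorrelations eventually have one sign, the best exponent is then the root of $\gamma=1-\lambda r^{1-2\gamma}$, unless an autoregressive root imposes a smaller one. For a range of ARMA(1,1) models with alternating signs the best exponent is also found, and it obeys a different equation.

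## 1 Introduction

Agents who forecast by least squares influence the data from which they learn. For a fixed list of regressors, the cost of this feedback is well understood. Building on Benveniste, Métivier and Priouret (1990) and Marcet and Sargent (1992), Johansson (1994) divides models into two classes, one with $1/\sqrt t$-convergence and one with slower learning. He applies the division to the model of Cagan (1956) with coupling $\lambda$ and an AR(1) money supply with coefficient $\rho$. The first class is $\lambda\rho<1/2$. He also stresses that the effect of the coupling is sensitive to the money supply model.

We ask what happens if the money supply is not exactly autoregressive. An arbitrarily small moving average term makes the rational forecast depend on the whole history of money, so agents who regress on lags must keep adding them. How fast can they learn, if the lag length is chosen as well as possible?

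Later rate results, such as Ferrero (2007), Christopeit and Massmann (2018), and Christiano, Eichenbaum and Johannsen (2026), keep the number of estimated parameters fixed. Chen and White (1998) prove convergence of nonparametric learning with feedback, but we know of no exact exponents in that setting. Without expectational feedback, long autoregressions of ARMA processes lose only logarithmic factors against $1/\sqrt t$; see Hannan and Kavalieris (1986) and Liu, Wang and Mu (2026).

Our main result shows that feedback turns this logarithmic loss into a power of $t$ as soon as $\lambda>1/2$. In particular, for an invertible ARMA money supply with a nontrivial moving average part, the exponent $1/2$ is attainable if and only if $\lambda\le1/2$. The boundary between the two classes then no longer involves the money supply. Under a sign condition on the partial autocorrelations we find the almost sure exponent of every lag schedule, and hence the best one. An ARMA(1,1) example shows that the sign matters.

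The results concern Gaussian money supplies and nonrandom, nondecreasing schedules of subpolynomial growth. They do not cover agents who estimate moving average parameters by a nonlinear method, as in Marcet and Sargent (1992). The averaging idea is that of Ljung (1977). Exponentially weighted norms are a familiar tool for nonnormal operators, see Trefethen and Embree (2005), and the role of $r$ as a radius of analyticity is known from Nevai and Totik (1989).

Section 2 gives the model, Section 3 the theorems, and Section 4 the conclusions. The assumptions are listed in Appendix A and the proofs are in Appendices B and C.

## 2 Model Set-Up

The log price $y_t$ depends on the agents' forecast $\hat y_{t+1}$ and on a money supply term $x_t$:

$$y_t=\lambda\hat y_{t+1}+x_t,\qquad 0<\lambda<1. \tag{1}$$

Put $X_t=(x_t,x_{t-1},\dots)^T$. We identify a sequence $f=(f_0,f_1,\dots)$ with the series $f(z)=\sum f_kz^k$, and write $\mathcal P_n$ for the polynomials of degree less than $n$. The money supply satisfies

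$$x_t=a^TX_{t-1}+u_t,\qquad p(z):=1-za(z),$$

where $u$ is Gaussian white noise with variance $\sigma_u^2>0$. Let $\alpha_k$ be the partial autocorrelation of $x$ at lag $k+1$. Two numbers describe the money supply:

$$r=\limsup_{k\to\infty}|\alpha_k|^{1/k},\qquad \mu=\max\big(\{r\}\cup\{\operatorname{Re}\zeta:\ |\zeta|>r,\ p(1/\zeta)=0\}\big).$$

We assume $r<1$, and then $\mu<1$. For an invertible ARMA model without common factors, $r$ is the largest modulus of a moving average root.

The agents follow a lag schedule $n_t$. They forecast by

$$\hat y_{t+1}=\theta_{t-1}^TX_t,\qquad \theta_t=\arg\min_{\theta\in\mathcal P_{n_t}}\sum_{s=1}^t(y_s-\theta^TX_{s-1})^2. \tag{2}$$

For $n_t\equiv1$ this is Johansson's algorithm, apart from its initialization. No projection of the estimates is used.

Let $B$ be the shift $(Bf)_k=f_{k+1}$. The rational expectations equilibrium is

$$\theta_f=c(I-\lambda B)^{-1}a,\qquad c=1/p(\lambda).$$

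Indeed, $1+\lambda\theta_{f,0}=c$, so $\lambda\theta_f^TX_t+x_t=\theta_f^TX_{t-1}+cu_t$. We measure forecast rules by the norm $\|f\|^2=E(f^TX_t)^2$, with $f$ held fixed. The *learning exponent* is

$$\Gamma=\sup\{\gamma\ge0:\ \|\theta_t-\theta_f\|=O(t^{-\gamma})\}.$$

Thus $\Gamma=1/2$ corresponds to Johansson's first class, up to factors $t^{o(1)}$.

**EXAMPLE: ARMA(1,1) Money Supply.** Let

$$x_t=\rho x_{t-1}+u_t-\nu u_{t-1},\qquad |\rho|<1,\quad|\nu|<1,\quad \nu\ne\rho. \tag{3}$$

Then $a(z)=(\rho-\nu)/(1-\nu z)$, $r=|\nu|$, and $\mu=\max(|\nu|,\rho)$. Appendix C shows that

$$\alpha_k=\frac{(\rho-\nu)(1-\nu^2)}{1-\rho\nu}\,\nu^k+O(\nu^{2k}). \tag{4}$$

Johansson treats $\nu=0$. Adding independent white noise to his money supply with $\rho>0$ gives (3) with $0<\nu<\rho$. □

## 3 Convergence Rate of the Learning

We begin with a heuristic. An error in the coefficient of lag $k$ enters the price through (1), and the regression reads it back as an error at lag $k-1$. A unit error at lag $k$ and time $s$ therefore reaches the first coefficient at time $t$ with a weight of about $(s/t)(\lambda\log(t/s))^k/k!$. Relative to the decay $(s/t)^\gamma$, this weight peaks at roughly $(\lambda/(1-\gamma))^k$. Errors at long lags are thus amplified exponentially when $\gamma>1-\lambda$.

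Accordingly, define

$$w_\gamma=\max\Big(1,\frac{\lambda}{1-\gamma}\Big),\qquad \beta_n(w)=\sum_{k\ge n}|\alpha_k|w^k.$$

The exponents allowed by the amplified sampling noise and truncation bias are

$$\gamma_N=\sup\{\gamma\in[0,\tfrac12]:\ t^{-1/2}w_\gamma^{\,n_t}=O(t^{-\gamma})\},$$

$$\gamma_B=\sup\{\gamma\in[0,\tfrac12]:\ \beta_{n_t}(w_\gamma)=O(t^{-\gamma})\}.$$

We say that the *sign condition* holds if $\alpha_k\ge0$ for all large $k$, or $\alpha_k\le0$ for all large $k$.

**THEOREM 1.** *Under the assumptions in Appendix A, almost surely*

$$\min(\gamma_N,\gamma_B,1-\lambda\mu)\le\Gamma\le1/2.$$

*The first inequality is an equality if the sign condition holds, and also if $\gamma_N\le\gamma_B$. If $\mu>r$, then $\Gamma\le1-\lambda\mu$ in all cases.*

*Proof:* See Appendix B. □

We next optimize over the schedule. Let $r>0$. For $\lambda\le1/2$ put $\gamma_*=1/2$. For $\lambda>1/2$ define $\gamma_*$ and $\bar\gamma$ as the roots in $(1-\lambda,1/2)$ of

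$$\gamma_*=1-\lambda r^{1-2\gamma_*},\qquad \bar\gamma=1-\lambda r^{(1-2\bar\gamma)/(2\bar\gamma)}. \tag{5}$$

Both roots exist and are unique by monotonicity. They satisfy $\gamma_*<\bar\gamma$, and in all cases $\gamma_*<1-\lambda r$.

**THEOREM 2.** *Let the assumptions in Appendix A hold and let $r>0$. Almost surely:*

*(a) If $n_t\sim\log t/(2\log(1/r))$, then $\Gamma=\min(\gamma_*,1-\lambda\mu)$.*

*(b) Under the sign condition, every schedule has $\Gamma\le\min(\gamma_*,1-\lambda\mu)$.*

*(c) If $\lambda>1/2$, then, whatever the signs, every schedule has $\Gamma\le\max(\bar\gamma,1/4)<1/2$.*

**COROLLARY.** *Under the assumptions in Appendix A, some schedule gives $\Gamma=1/2$ if and only if either $\lambda\le1/2$, or $r=0$ and $\lambda\mu\le1/2$.*

*Proof:* See Appendix C. □

The schedule in (a) is the usual one for long autoregressions. It balances noise against bias at the level $t^{-1/2}$, and the feedback then amplifies both.

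**EXAMPLE: ARMA(1,1) Money Supply (cont'd).** For $\nu=0$ and one lag, Theorem 1 gives Johansson's exponent $\min(1/2,1-\lambda\rho)$. Even here superfluous lags are costly. If $\lambda>1/2$ and $n_t\sim\kappa\log t$ with $\kappa>0$, then $\Gamma=\min(\gamma_N,1-\lambda\rho)$, where $\gamma_N<1/2$ solves $\gamma+\kappa\log w_\gamma=1/2$.

For $\nu>0$ the sign condition holds by (4), so the best exponent is $\min(\gamma_*,1-\lambda\rho)$. If $\lambda>1/2$, then

$$\frac12-\gamma_*\sim\frac{\log2\lambda}{2\log(1/\nu)},\qquad\nu\downarrow0.$$

A very small moving average term thus has a visible effect.

For $\nu<0$ the truncation biases of successive lags alternate in sign and partly cancel. The bound in Theorem 2(c) can then be reached.

**THEOREM 3.** *In model (3), let $\nu=-r$ with $r\ge1/2$, $\lambda>1/2$ and $\lambda r<3/4$. The best exponent over the schedules in Appendix A is $\min(\bar\gamma,1-\lambda\rho)$. It is attained almost surely by $n_t=\lfloor\kappa\log t\rfloor+1$ with $\kappa=\bar\gamma/\log(1/r)$.*

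*Proof:* See Appendix C. □

This schedule is shorter than the usual one. For $\lambda=0.8$ and $\rho=0.4$, which lie in Johansson's first class, the best exponents are as follows.

| $\nu$ | $0$ | $0.01$ | $0.1$ | $0.5$ | $-0.5$ |
|---|---|---|---|---|---|
| best $\Gamma$ | 0.500 | 0.458 | 0.427 | 0.350 | 0.371 |

□

## 4 Conclusions

When agents must keep adding lags, the eigenvalue rule for a fixed regression no longer gives the rate of learning. Errors travel from long lags to short ones and may grow on the way. For the schedules considered and $0<r<1$, this rules out the exponent $1/2$ exactly when $\lambda>1/2$. We found the best exponent under the sign condition and for a range of alternating ARMA(1,1) models. For general sign patterns we have only the bounds of Theorem 2. Data-dependent schedules are also left open.

## A Assumptions

1. The coupling satisfies $0<\lambda<1$.
2. The process $\{x_t\}_{t\in\mathbb Z}$ is centered, stationary and Gaussian, with positive variance, $|\alpha_k|<1$ for all $k$, and $r<1$. Its presample values are known to the agents.
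3. The schedule $n_t$ is a nonrandom, nondecreasing sequence of positive integers with $\log n_t/\log t\to0$.
4. The initial value $\theta_0\in\mathcal P_{n_0}$ is nonrandom. If the minimizer in (2) is not unique, the one of least Euclidean norm is used.

## B Proof of Theorem 1

We write $\tilde O(t^a)$ for a quantity that is $O(t^{a+\varepsilon})$ for every $\varepsilon>0$. Constants in bounds on random quantities may depend on the outcome. For $w\ge1$ put $|f|_w=\sum|f_k|w^k$; the same symbol denotes the induced operator norm. The inner product belonging to $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$, and $\mathcal F_t=\sigma(x_s,s\le t)$. Finally,

$$d_t=\theta_t-\theta_f,\qquad m_t=\frac1t\sum_{s=0}^{t-1}d_s,\qquad\Omega_\gamma=\{\|d_t\|=O(t^{-\gamma})\}.$$

### Finite predictors

Let $a^{(n)}$ be the orthogonal projection of $a$ on $\mathcal P_n$. Put $p_n=1-za^{(n)}$ and $\phi_n(z)=z^np_n(1/z)$. The Levinson–Szegő recursion (Simon, 2005, Section 1.5) states that $a^{(n+1)}=a^{(n)}+\alpha_n\phi_n$, where $\phi_n\perp\mathcal P_n$ and $\|\phi_n\|\ge\sigma_u$.

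It gives $|\phi_n|_1=|p_n|_1\le\prod(1+|\alpha_k|)$. By induction and the maximum principle, it also gives $|p_n(z)|\ge\prod(1-|\alpha_k|)$ for $|z|\le1$. Hence, for $1\le w<1/r$,

$$b_n:=a-a^{(n)}=\sum_{k\ge n}\alpha_k\phi_k,\qquad |b_n|_w\le C\beta_n(w),\qquad \sigma_u\max_{k\ge n}|\alpha_k|\le\|b_n\|. \tag{6}$$

So $p$ is analytic for $|z|<1/r$ and has no zeros in the closed unit disc. Therefore $\|\cdot\|$ is equivalent to the Euclidean norm, and $p(B)^{-1}$ is bounded in all the norms above. Since $\phi_k=p_k(B)z^k$,

$$p(B)^{-1}b_n=\sum_{k\ge n}\alpha_k(z^k+e_k),\qquad e_k\in\mathcal P_{k+1},\quad |e_k|_1\le C\beta_k(1). \tag{7}$$

In particular $\sum_k|e_k|_w<\infty$ for $w<1/r$.

Define $Af=Bf+f_0a$ and $A_nf=Bf+f_0a^{(n)}$. From $f^TX_t=(Af)^TX_{t-1}+f_0u_t$ we see that $A$ is a contraction for $\|\cdot\|$. On $\mathcal P_n$, the operator $A_n$ is $A$ followed by the projection on $\mathcal P_n$, so it is a contraction there too.

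### Linearization

Define $\eta_t$ by

$$d_t=\lambda A_{n_t}m_t-cb_{n_t}+\eta_t. \tag{8}$$

Equivalently, with $\bar\theta_t=\theta_f+m_t\in\mathcal P_{n_t}$, we have $\theta_t=\lambda A_{n_t}\bar\theta_t+a^{(n_t)}+\eta_t$. Thus $\eta_t\in\mathcal P_{n_t}$, and

$$m_{t+1}=M_tm_t+\frac{\eta_t-cb_{n_t}}{t+1},\qquad M_t=\frac{tI+\lambda A_{n_t}}{t+1}. \tag{9}$$

Define $\xi_t\in\mathcal P_{n_t}$ by $\langle h,\xi_t\rangle=t^{-1}\sum_{s\le t}u_sh^TX_{s-1}$ for $h\in\mathcal P_{n_t}$.

**LEMMA 1.** *Almost surely, $\theta_t$ is bounded and $\|\eta_t\|=\tilde O(t^{-1/2})$. If $0<\gamma<1/2$, then almost surely on $\Omega_\gamma$ we have $\|\eta_t-c\xi_t\|=O(t^{-1/2-\gamma/3})$.*

*Proof:* Let $q_s^{ij}=x_{s-i}x_{s-j}-Ex_{s-i}x_{s-j}$. The sum $\sum_{s\le t}q_s^{ij}$ has variance at most $Ct$, uniformly in $i,j$. Every moment norm of a Gaussian quadratic form is bounded by a constant times its $L^2$ norm. By Borel–Cantelli, almost surely and for every $\varepsilon>0$,

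$$\Big|\sum_{s\le t}q_s^{ij}\Big|\le Ct^{1/2}(t+i+j)^\varepsilon\quad\text{for all }t,i,j. \tag{10}$$

Likewise $\|\xi_t\|=\tilde O(t^{-1/2})$ and $|x_s|\le C(1+|s|)^\varepsilon$. In particular, the regressors' Gram matrix eventually has smallest eigenvalue at least $t/C$.

Put $K_t=1+\max_{s\le t}\|\theta_s\|$. When $n_t=n_{t-1}$, the recursive form of least squares gives $\|\theta_t-\theta_{t-1}\|=\tilde O(t^{-1})K_t$. The lag length changes at most $n_t$ times up to time $t$, so

$$\sum_{s\le t}\|\theta_s-\theta_{s-1}\|=\tilde O(1)K_t. \tag{11}$$

The residuals in (2) are $cu_s+\lambda d_{s-1}^TX_s-d_t^TX_{s-1}$. Since $b_n\perp\mathcal P_n$, the normal equations say that for $h\in\mathcal P_{n_t}$,

$$t\langle h,\eta_t-c\xi_t\rangle=\sum_{i<n_t}h_i\sum_{j\ge0}\sum_{s=1}^t\big(\lambda d_{s-1,j}\,q_s^{i+1,j}-d_{t,j}\,q_s^{i+1,j+1}\big). \tag{12}$$

For $j\ge n_t$, the coefficients $d_{s,j}=-\theta_{f,j}$ do not depend on $s\le t$ and decay exponentially in $j$. For $j<n_t$, sum by parts and use (10) and (11). This gives $\|\eta_t\|=\tilde O(t^{-1/2})K_t$. Then $\|\theta_t\|\le(\lambda+o(1))K_t+C$, so $K_t$ is bounded. The first claim follows.

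Now work on $\Omega_\gamma$ and let $\|h\|=1$. We have $|d_{t,j}|\le Ct^{-\gamma}$, and hence $|\theta_{f,j}|\le Ct^{-\gamma/2}|\theta_{f,j}|^{1/2}$ for $j\ge n_t$. By (10), the terms of (12) that contain $d_{t,j}$ or have $j\ge n_t$ total $\tilde O(t^{(1-\gamma)/2})$.

For the remaining terms, fix $i,j<n_t$ and write $q_s=q_s^{i+1,j}$. We use the martingale–coboundary decomposition

$$q_s=D_s+Q_{s-1}-Q_s,\qquad Q_s=\sum_{k\ge1}E[q_{s+k}\mid\mathcal F_s].$$

Here $D_s$ is a martingale difference. Each moment norm of $Q_s$ and $D_s$ is $O(1+i+j)$, because the summands decay exponentially once $k>\max(i+1,j)$. By Borel–Cantelli, summation by parts and (11), we get $\sum_s d_{s-1,j}(Q_{s-1}-Q_s)=\tilde O(1)$.

In $\sum_sd_{s-1,j}D_s$, replace $d_{s-1,j}$ by zero whenever its modulus exceeds $Ks^{-\gamma}$. For each integer $K$, Burkholder's inequality and Borel–Cantelli bound the resulting martingale by $\tilde O(t^{1/2-\gamma})$, uniformly in $i,j<n_t$. On $\Omega_\gamma$ the replacement changes nothing for some $K$. Thus (12) is $\tilde O(t^{(1-\gamma)/2})$. □

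### Propagation of errors

Put

$$\Psi_{t,s}=M_{t-1}\cdots M_s,\qquad G_{t,s}(\zeta)=\prod_{j=s}^{t-1}\frac{j+\lambda\zeta}{j+1}.$$

For a fixed starting time $T\ge1$, the response of the pure shift dynamics to an input $F_s$ is

$$\mathcal R_t[F]=\sum_{s=T}^{t-1}\frac{G_{t,s+1}(B)F_s}{s+1}.$$

**LEMMA 2.** *(a) Let $0<g<1$ and $w=w_g$. Then $|G_{t,s}(B)|_w\le C(s/t)^g$. Hence $|F_t|_w=\tilde O(t^{-g})$ implies $|\mathcal R_t[F]|_w=\tilde O(t^{-g})$.*

*(b) Let $1\le w<1/r$, and suppose that $\beta_{n_t}(1)$ decays like a negative power of $t$ or faster. Then so does $\beta_{n_t}(w)$, and*

$$|\Psi_{t,s}|_w\le C(s/t)^\gamma\quad\text{for every }\gamma<1-\lambda\max(1/w,\mu).$$

*Proof:* On bounded sets, $|G_{t,s}(\zeta)|\le C(s/t)^{1-\lambda\operatorname{Re}\zeta}$. Since $|B|_w=1/w$ and $G_{t,s}$ has nonnegative coefficients, (a) follows.

The first claim of (b) follows from Hölder's inequality between the weights $1$ and some $W\in(w,1/r)$. For $|\zeta|>1/w$, the rank-one perturbation $\zeta-A$ of $\zeta-B$ is invertible unless

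$$1-\big((\zeta-B)^{-1}a\big)_0=p(1/\zeta)$$

vanishes. So the spectrum of $A$ lies in $\operatorname{Re}\zeta\le\max(1/w,\mu)$. Cauchy's formula gives $|G_{t,s}(A)|_w\le C(s/t)^\gamma$. Since $\sum_j|A-A_{n_j}|_w/j<\infty$ by (6), the discrete Gronwall inequality transfers this bound to $\Psi_{t,s}$. □

### What fast learning requires

The next lemma says that the noise prevents the algorithm from being faster than its propagator. We use the following inequality of Carbery and Wright (2001). If $F\neq0$ is a polynomial of degree at most two in finitely many jointly Gaussian variables, then

$$\Pr\{|F|\le\varepsilon(EF^2)^{1/2}\}\le C_0\varepsilon^{1/2},$$

with a universal constant $C_0$.

**LEMMA 3.** *Let $0<\gamma<1/2$ and $\Pr(\Omega_\gamma)>0$. There are $T$ and $C$ such that, for $T\le s<t$ and $f\in\mathcal P_{n_s}$,*

$$|(\Psi_{t,s+1}f)_0|\le Cn_{2s}^{3/2}s^{1/2}t^{-\gamma}\|f\|.$$

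*Proof:* Fix $t$. Define $\ell_s\in\mathcal P_{n_s}$ by $\langle\ell_s,f\rangle=(\Psi_{t,s+1}f)_0$ for $f\in\mathcal P_{n_s}$, and put $H_s=\|\ell_s\|$. Since $M_j$ is a contraction on $\mathcal P_{n_j}$, $H_s$ is nondecreasing and is bounded independently of $t$. This settles the case $s>t/2$.

Solving (9) from time $T$ gives $m_{t,0}=Y+cN+Z$, where $Y$ is $\mathcal F_T$-measurable and

$$N=\sum_{j=T+1}^{t-1}u_jv_j^TX_{j-1},\qquad v_j=\sum_{s=j}^{t-1}\frac{\ell_s}{s(s+1)},\qquad Z=\sum_{s=T}^{t-1}\frac{\langle\ell_s,\eta_s-c\xi_s\rangle}{s+1}.$$

Put $\tau^2=\sum_{j=T+1}^{t-1}\|v_j\|^2$. We claim that for large $T$, with $C$ independent of $T$ and $t$,

$$H_s\le Cn_{2s}^{3/2}s^{1/2}\tau,\qquad T\le s\le t/2. \tag{13}$$

Between $s+1$ and $2s-1$ there is a run of $L=\lfloor s/(4n_{2s})\rfloor\ge2$ consecutive times on which $n_j$ is constant. Let $k$ be its last time. Within the run, $\ell_{j-1}=M_j^*\ell_j$ and $\|M_j-I\|\le2/s$, so $\|\ell_j-\ell_k\|\le H_k/2$. The components of $v_j$ along $\ell_k$ therefore decrease by at least $H_k/(8s^2)$ at each step of the run. Hence

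$$\tau^2\ge\frac{H_k^2}{64s^4}\cdot\frac{L(L^2-1)}{12}.$$

Since $H_k\ge H_s$, this proves (13).

We may assume $\tau>0$. The conditional variance $\Sigma=E[N^2\mid\mathcal F_T]$ is a quadratic polynomial in the Gaussian variables $E[v_j^TX_{j-1}\mid\mathcal F_T]$, and its mean is $\sigma_u^2\tau^2$. So $\Pr\{\Sigma\le\varepsilon\tau^2\}\le C\varepsilon^{1/2}$. Given $\mathcal F_T$, the variable $Y+cN$ is a quadratic polynomial in $u_{T+1},\dots,u_{t-1}$ with second moment at least $c^2\Sigma$. A second use of the Carbery–Wright inequality gives

$$\Pr\{|Y+cN|\le\varepsilon\tau\}\le C_1\varepsilon^{1/4},$$

with $C_1$ independent of $T$ and $t$.

By Lemma 1 there are a nonrandom $K$ and an event $\mathcal E$ of positive probability on which $|m_{s,0}|\le Ks^{-\gamma}$ and $\|\eta_s-c\xi_s\|\le Ks^{-1/2-\gamma/3}$ for all $s$. On $\mathcal E$, (13) gives

$$|Z|\le CK\tau\sum_{s\ge T}n_{2s}^{3/2}s^{-1-\gamma/3}+CKt^{-1/2}.$$

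Choose $\varepsilon$ with $C_1\varepsilon^{1/4}<\Pr(\mathcal E)$. Then choose $T$ so large that the first term is at most $\varepsilon\tau/2$. For each $t$, some outcome in $\mathcal E$ has $|Y+cN|>\varepsilon\tau$. It follows that $\tau\le Ct^{-\gamma}$, and (13) finishes the proof. □

**LEMMA 4.** *Let $0<\gamma<1/2$ and $\Pr(\Omega_\gamma)>0$, and put $\hat\gamma=\min(\gamma,1-\lambda r)$. Then:*

*(a) $\beta_{n_t}(1)=\tilde O(t^{-\gamma})$.*

*(b) $w_g^{\,n_t}=\tilde O(t^{1/2-\gamma})$ for $0<g<\hat\gamma$.*

*(c) If $\mu>r$, then $\gamma\le1-\lambda\mu$.*

*(d) Under the sign condition, $\beta_{n_t}(w_g)=O(t^{-g})$ for $0<g<\hat\gamma$.*

*Proof:* (a) We have $(I-\lambda B)\theta_t\in\mathcal P_{n_t}$ and $(I-\lambda B)\theta_f=ca$. Hence $\|b_{n_t}\|\le C\|d_t\|$. Now use (6) and the exponential decay of $\alpha_k$.

For the other parts we derive an identity. Let $g$ be complex with $0<\operatorname{Re}g<\hat\gamma$, and put

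$$z_g=\frac\lambda{1-g},\qquad\omega_t=\prod_{j=1}^t\frac j{j-g},\qquad\text{so that }|\omega_t|\asymp t^{\operatorname{Re}g}.$$

Take $s\ge T$ and $f\in\mathcal P_{n_s}$, and let $f^t=\Psi_{t,s+1}f$. From $(A_nf)(z)=(f(z)-f_0p_n(z))/z$ we get

$$\omega_{t+1}f^{t+1}(z_g)=\omega_tf^t(z_g)-(1-g)\frac{\omega_{t+1}}{t+1}\,p_{n_t}(z_g)f^t_0.$$

Choose $g_1\in(\operatorname{Re}g,\hat\gamma)$ and $W=w_{g_1}$, so that $|z_g|\le W<1/r$. The sequence $f^t$ follows the pure shift dynamics with input $\lambda f_0^ta^{(n_t)}$. Lemmas 3 and 2(a) give $|f^t|_W=\tilde O(t^{-g_1})$. Thus $\omega_tf^t(z_g)\to0$, and summing yields

$$\omega_{s+1}f(z_g)=(1-g)\sum_{t>s}\frac{\omega_{t+1}}{t+1}\,p_{n_t}(z_g)\,(\Psi_{t,s+1}f)_0. \tag{14}$$

(b) The case $w_g=1$ is trivial. Otherwise $z_g=w_g$. Take $f=z^{n_s-1}$ in (14). The numbers $p_n(w_g)$ are bounded, so Lemma 3 gives $s^gw_g^{\,n_s}=\tilde O(s^{1/2+g-\gamma})$.

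(c) Suppose that $\gamma>1-\lambda\mu$. Choose $\zeta$ with $p(1/\zeta)=0$ and $\operatorname{Re}\zeta=\mu$. Take $g=1-\lambda\zeta$ and $f=1$, so that $z_g=1/\zeta$. By (a), (6) and Lemma 2(b) with $w=1/\mu$, there is $\delta>0$ such that

$$|p_{n_t}(z_g)|\le Ct^{-\delta},\qquad|(\Psi_{t,s+1}1)_0|\le C(s/t)^{\operatorname{Re}g-\delta/2}.$$

The right side of (14) is then $O(s^{\operatorname{Re}g-\delta})$. The left side has order $s^{\operatorname{Re}g}$, a contradiction.

(d) By (a) we may assume $w_g>1$. Choose $g_1$ and $W$ as above, and fix an outcome in $\Omega_\gamma$ for which Lemma 1 holds. By (9),

$$m_t=G_{t,T}(B)m_T+\mathcal R_t[F]-c\,\mathcal R_t[b_{n_s}],\qquad F_s=\lambda m_{s,0}a^{(n_s)}+\eta_s.$$

By (b), $|F_s|_W=\tilde O(s^{-\gamma})$. Since $\|m_t\|=O(t^{-\gamma})$, Lemma 2(a) gives $\|\mathcal R_t[b_{n_s}]\|=\tilde O(t^{-g_1})$.

Apply $p(B)^{-1}$, which commutes with $\mathcal R_t$, and use (7). By (a), $|\sum_{k\ge n_s}\alpha_ke_k|_W=\tilde O(s^{-\gamma})$, so these terms also have response $\tilde O(t^{-g_1})$. Therefore

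$$\sum_{s=T}^{t-1}\frac1{s+1}\sum_{k\ge n_s}\alpha_k\,(G_{t,s+1}(B)z^k)_0=\tilde O(t^{-g_1}). \tag{15}$$

For large $T$, all terms in (15) have the same sign. (If $n_t$ is bounded, they vanish by (a).)

The telescoping that gave (14) applies also to the pure shift, with $p_n$ replaced by $1$. Its boundary term vanishes because the coefficients of $G_{t,s+1}(B)z^k$ are $\tilde O(t^{-1})$. Thus

$$\omega_{s+1}w_g^k=(1-g)\sum_{t>s}\frac{\omega_{t+1}}{t+1}(G_{t,s+1}(B)z^k)_0.$$

Multiply (15) by $\omega_{t+1}/(t+1)$ and sum over $t$. Tonelli's theorem gives $\sum_ss^{g-1}\beta_{n_s}(w_g)<\infty$. Since $\beta_{n_s}(w_g)$ is nonincreasing in $s$, (d) follows. □

**LEMMA 5.** *Let $0<\gamma<1/2$, $w>1$ and $v\ge1$. If $w^{n_t}=\tilde O(t^{1/2-\gamma})$ and $\beta_{n_t}(v)=\tilde O(t^{-\gamma})$, then $rv\le w^{-2\gamma/(1-2\gamma)}$. Consequently, $\min(\gamma_N,\gamma_B)\le\gamma_*$ when $r>0$.*

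*Proof:* Fix $\varepsilon>0$ and put $t=\lfloor w^{k/(1/2-\gamma+\varepsilon)}\rfloor$. For large $k$ we have $n_t\le k$, so $|\alpha_k|v^k\le t^{-\gamma+\varepsilon}$. Take $k$th roots and let $\varepsilon\to0$.

The consequence is trivial for $\lambda\le1/2$. Otherwise, let $1-\lambda<\gamma<\min(\gamma_N,\gamma_B)$ and take $v=w=w_\gamma$. We get $w_\gamma r^{1-2\gamma}\le1$, which means $\gamma\le\gamma_*$. □

### Completion of the proof

Put $\gamma_0=\min(\gamma_N,\gamma_B,1-\lambda\mu)$.

*The bound $\Gamma\ge\gamma_0$.* If $\gamma_0=0$, this is the boundedness in Lemma 1. Otherwise let $0<\gamma<g<\gamma_0$ and $w=w_g<1/r$. By Lemma 1 and (6), $|\eta_t-cb_{n_t}|_w=\tilde O(t^{-g})$. Lemma 2(b) applied to (9) gives $|m_t|_w=O(t^{-\gamma})$. Then (8) gives $\|d_t\|=O(t^{-\gamma})$.

*The bound $\Gamma\le1/2$.* On $\Omega_\gamma$ with $1/2<\gamma<1$, both $\|m_t\|$ and $\|b_{n_t}\|$ are $O(t^{-\gamma})$. By (8) and Lemma 1, $\|\xi_t\|=o(t^{-1/2})$. So $t^{-1/2}\sum_{s\le t}u_sx_{s-1}\to0$ almost surely on $\Omega_\gamma$. This sum has a nondegenerate normal limit law, so $\Pr(\Omega_\gamma)=0$. Together with Lemma 4(c), this also proves the last sentence of the theorem.

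*Equality.* Suppose that $\gamma_0<1/2$ and $\Pr\{\Gamma>\gamma_0\}>0$. We have $\gamma_0<1-\lambda r$, by Lemma 5 if $r>0$ and trivially if $r=0$. So there is $\gamma\in(\gamma_0,\min(1/2,1-\lambda r))$ with $\Pr(\Omega_\gamma)>0$. Lemma 4 gives $\gamma_N\ge\gamma$ and $1-\lambda\mu\ge\gamma$. Also $\gamma_B\ge\gamma$, either by Lemma 4(d) or because $\gamma_B\ge\gamma_N$. This contradicts $\gamma>\gamma_0$. □

## C Proofs of Theorems 2 and 3

*Proof of Theorem 2:* (a) Here $t^{-1/2}w^{n_t}=t^{-1/2+\log w/(2\log(1/r))+o(1)}$, which gives $\gamma_N=\gamma_*$. For $w<1/r$ we have $\beta_{n_t}(w)=\tilde O(t^{-1/2})w^{n_t}$, so $\gamma_B\ge\gamma_*$. Apply Theorem 1.

(b) Combine Theorem 1 and Lemma 5.

(c) Let $1-\lambda<\gamma<1/2$ and $\Pr(\Omega_\gamma)>0$. By Lemma 4(a),(b) and Lemma 5 with $v=1$,

$$w_g\le r^{-(1-2\gamma)/(2\gamma)}\qquad\text{for }1-\lambda<g<\hat\gamma.$$

Let $g\uparrow\hat\gamma$. If $\hat\gamma=\gamma$, we obtain $\gamma\le\bar\gamma$. If $\hat\gamma=1-\lambda r$, then $w_g\to1/r$ and we obtain $\gamma\le1/4$. □

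*Proof of the Corollary:* For $r>0$ use Theorem 2(a),(c). For $r=0$, let $n_t$ be the least $n\ge1$ with $\beta_n(2)\le t^{-1/2}$. Then $n_t=o(\log t)$, so $\gamma_N=\gamma_B=1/2$ and $\Gamma=\min(1/2,1-\lambda\mu)$. By Theorem 1 no schedule does better. □

*Proof of (4):* Comparing $a^{(k)}$ with the truncation of $a$ gives $\|b_k\|\le C|\nu|^k$, so $|\alpha_k|\le C|\nu|^k$ by (6). Since $Ba=\nu a$, we have $p(B)^{-1}a=a/p(\nu)$. Now compare the coefficients of $z^k$ in (7) with $n=0$. □

The same comparison with the truncation of $a$, together with the analyticity of $p$ for $|z|<1/r$, identifies $r$ for a general invertible ARMA model.

*Proof of Theorem 3:* The condition $\lambda r<3/4$ gives $1/4<\bar\gamma<1-\lambda r$. The upper bound therefore follows from Theorem 2(c) and the last sentence of Theorem 1.

For the stated schedule put $w=w_{\bar\gamma}\in(1,1/r)$. By (5),

$$r^{n_t}\asymp t^{-\bar\gamma},\qquad w^{n_t}\asymp t^{1/2-\bar\gamma},\qquad re^{\bar\gamma/\kappa}=1.$$

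Take $T=1$ and $V_t=\mathcal R_t[\sum_{k\ge n_s}(-r)^kz^k]$. We claim that

$$\|V_t\|=\tilde O(t^{-\bar\gamma}). \tag{16}$$

Assume this for the moment. By (4) and (7), $p(B)^{-1}b_n$ is a constant multiple of $\sum_{k\ge n}(-r)^kz^k$ plus a term of $|\cdot|_w$-norm $O(r^n)$. By Lemma 2(a), $S_t=\mathcal R_t[b_{n_s}]$ satisfies $\|S_t\|=\tilde O(t^{-\bar\gamma})$.

The sequence $m_t+cS_t$ obeys (9) with $\eta_t-cb_{n_t}$ replaced by $\eta_t-c\lambda S_{t,0}a^{(n_t)}$. This input has $|\cdot|_w$-norm $\tilde O(t^{-\bar\gamma})$. Lemma 2(b) and (8) give $\Gamma\ge\min(\bar\gamma,1-\lambda\mu)=\min(\bar\gamma,1-\lambda\rho)$.

It remains to prove (16). Put $t_k=\lceil e^{k/\kappa}\rceil$ and $K=\lfloor\kappa\log t\rfloor$. Then $k\ge n_s$ if and only if $s<t_k$. Since $G_{t,s+1}-G_{t,s}=(1-\lambda\zeta)G_{t,s+1}/(s+1)$,

$$(I-\lambda B)V_t=\sum_{k\ge0}(-r)^k\big[G_{t,\min(t,t_k)}(B)-G_{t,1}(B)\big]z^k.$$

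The terms with $G_{t,1}$ add up to $G_{t,1}(-r)/(1+rz)$, which is $O(t^{-1})$. The other terms with $k>K$ total $O(r^K)=O(t^{-\bar\gamma})$. What is left is a polynomial of degree at most $K$, whose $j$th coefficient is

$$\frac1{2\pi i}\oint_{|\zeta|=1/w}\ \sum_{k\le K}(-r/\zeta)^kG_{t,t_k}(\zeta)\,\zeta^{j-1}\,d\zeta.$$

Uniformly for $|\zeta|\le1$ and $k\le K$,

$$G_{t,t_k}(\zeta)=(te^{-k/\kappa})^{\lambda\zeta-1}\big(1+O(e^{-k/\kappa})\big).$$

The error terms contribute $O(t^{-\bar\gamma})$, since $rw<1$. The main terms are

$$t^{\lambda\zeta-1}\sum_{k\le K}\chi(\zeta)^k,\qquad\chi(\zeta)=-r\zeta^{-1}e^{(1-\lambda\zeta)/\kappa}.$$

Move the contour to the boundary of $\{|\zeta|\le1,\ \operatorname{Re}\zeta\le1/w\}$, which consists of an arc and a chord. On the arc, each of the $K+1$ terms has modulus at most $t^{-\bar\gamma}$.

To treat the chord, consider the segment $\{|\zeta|\le1,\ \operatorname{Re}\zeta\ge1/w\}$. On it, $|\arg\zeta|<\pi/3$ because $w<2$. Moreover,

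$$\frac{\lambda|\operatorname{Im}\zeta|}\kappa\le\sqrt{2/\bar\gamma-1}\,\log(1/r)<\sqrt7\log2<\frac{2\pi}3.$$

Hence $|\arg(-\chi)|<\pi$, and $\chi\ne1$ on the segment. On the chord, write the sum as $(1-\chi^{K+1})/(1-\chi)$. The part $t^{\lambda\zeta-1}/(1-\chi)$ is $O(t^{-\bar\gamma})$ there. For the other part, move the chord across the segment to the unit circle, where $|t^{\lambda\zeta-1}\chi^{K+1}|\le Cr^K$.

All $K+1$ coefficients are therefore $O(t^{-\bar\gamma}\log t)$, uniformly in $j$. This proves (16). □
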